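# How Long a Panel Identifies the Rewards of a Partially Observable Markov Decision Process?

Claude

*Autonomous unpublished manuscript*

**Abstract.** A modeler who estimates a partially observable Markov decision process (POMDP) sees only finitely many decisions of each controller. Under rank conditions, two periods reveal the hidden dynamics. We determine exactly how many periods the rewards require in the worst case. If the controllers start from a finite set of known priors with norming constant $\kappa$ and discount by $\beta$, the answer is $\lceil \log(1+\kappa)/\log(1/\beta)\rceil$. This many periods suffice in every model. For every finite set of priors and every shorter panel, we construct two arbitrarily distant rewards that generate exactly the same data. The most favorable priors give $\kappa=1$, so the panel must cover at least the half-life of the discount factor. This remains true with two hidden states and arbitrarily fast forgetting of the prior. A second construction, of fixed size, shows that the half-life is also the threshold for stable recovery.

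## I. Introduction

In a POMDP with random rewards, a controller acts on a Bayesian belief about a hidden state and on private reward shocks. Structural estimation seeks the dynamics and rewards from records of observations and actions. Chang, Garcia, Wang and Sun [1] formulated this problem and gave two identification results. Their Theorem 5 recovers the hidden dynamics from two periods of data. Their Theorem 6 then recovers the rewards, given the prior, the number of hidden states, the discount factor, the shock distribution and the reward of a reference action.

The second result carries no bound on the number of periods. Its proof treats the belief as an observed state and inverts the choice probabilities at every belief, whereas a finite panel reveals them at only finitely many. One might hope that two periods suffice here as well, since rewards are linear in the belief and so have finitely many parameters. Failing that, one might expect the required length to be governed by the rate at which the filter forgets its prior, which controls the sensitivity analysis in [1, Section V-A].

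We show that neither is the case. With a finite set of known priors, $T$ decisions identify the rewards of every model if and only if
$$(1+\kappa)\,\beta^T\le 1 .$$
Here $\kappa\ge1$ measures how well the priors span the belief simplex. The criterion does not involve the number of observations, the number of actions or the shock distribution. For $\beta=0.99$, no finite set of priors guarantees identification with fewer than 69 periods. By contrast, one period suffices if the state is observed, or if the data contain every prior.

Section II discusses related work and Section III sets up the model. Section IV states the results, Section V illustrates them and Section VI concludes. The proofs are in the Appendix.

## II. Literature Review

For observed states, identification in the model of Rust [2] rests on the inversion of Hotz and Miller [3] and the analysis of Magnac and Thesmar [4]. Choice probabilities at all states determine the rewards up to potential shaping [5], [6]. See [7] for a recent survey.

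The closest work on short panels is by Arcidiacono and Miller [8]. They study nonstationary models with observed states whose horizon extends beyond the data, and obtain identification from finite dependence or further restrictions on payoffs. Our model is stationary, and every observation can occur in the first period. What the panel misses are the later beliefs.

Hu and Shum [9] and Connault [10] study states that are hidden from the modeler but known to the controller. Choi and Kim [11] give algorithms for inverse reinforcement learning in POMDPs. Recent results on recovering POMDP parameters [12], [13] concern the kernels, rather than rewards that must be inferred from choices. We know of no earlier worst-case bound, upper or lower, on the panel length needed for the rewards in the model of [1].

Our upper bound balances an interpolation constant against discounting, an idea familiar from approximate dynamic programming [14]. The constructions use the quadratic scoring rule [15], potential shaping [5] and the Poincaré–Miranda theorem [16].

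## III. A POMDP Observed for Finitely Many Periods

We use the model of [1]. The sets $S$, $Z$, $A$ of hidden states, observations and actions are finite, with $|A|\ge2$. Beliefs are row vectors in the simplex $X$ over $S$. The matrix $P(z',z,a)$ has $(s,s')$ entry $P(z',s'\mid z,s,a)$. From $(z,x)$, action $a$ leads to observation $z'$ with probability $\sigma=xP(z',z,a)\mathbf 1$, and the belief becomes $xP(z',z,a)/\sigma$. We write $\mathcal P_aF(z,x)$ for the resulting expectation of a function $F$ on $Z\times X$.

A function on $Z\times X$ is *linear* if it has the form $\sum_s x(s)\varphi(z,s)$. The operators $\mathcal P_a$ preserve linearity and continuity. We use $\|\cdot\|$ for the supremum norm.

The controller has an infinite horizon and discount factor $\beta\in(0,1)$. It earns $r(z_t,s_t,a_t)+\epsilon_t(a_t)$ in period $t$. The private shocks are i.i.d. across periods and actions, independent of the system, with a law $\mu$ that has mean zero and a positive density on $\mathbb R$.

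Let $\Gamma(q)=E\max_a\{q_a+\epsilon(a)\}$. This function is convex, monotone and continuously differentiable, and
$$\Gamma(q+c\mathbf 1)=\Gamma(q)+c,\qquad \max_a q_a\le\Gamma(q)\le\max_a q_a+\Gamma(0).$$
Its gradient is the strictly positive vector of choice probabilities. The inversion of [3] states that $\nabla\Gamma(q)=\nabla\Gamma(q')$ only if $q-q'$ is a constant vector.

Let $r_a(z,x)=\sum_sx(s)r(z,s,a)$. The *soft* Bellman equation
$$Q_a=r_a+\beta\mathcal P_aV,\qquad V=\Gamma(Q)$$
has a unique bounded solution, which is continuous. The choice probabilities are $\pi=\nabla\Gamma(Q)$. By the inversion, $\pi(\cdot\mid z,x)$ and the vector
$$\Lambda_a(z,x)=Q_a(z,x)-V(z,x),\qquad a\in A,$$
determine each other. For Gumbel shocks, $\Lambda=\log\pi$.

As in [1], the modeler knows $S$, $\beta$, $\mu$ and the reward of a reference action $a^0$. **Any two rewards that we compare agree at $a^0$.**

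A *design* is a finite nonempty set $D\subset Z\times X$ of initial conditions. A panel of length $T$ records $(z_0,x_0,a_0,z_1,\dots,a_{T-1},z_T)$ with $(z_0,x_0)\in D$. Let $D_t$ be the set of pairs $(z,x)$ reachable from $D$ in at most $t$ steps. For two rewards $r,r'$ under the same dynamics, put
$$e_T(r,r')=\max_{(z,x)\in D_{T-1},\ a\in A}|\Lambda'_a(z,x)-\Lambda_a(z,x)| .$$

**Definition 1.** The rewards $r,r'$ are *$T$-equivalent* if they give the panel of length $T$ the same law from every point of $D$, that is, if $e_T(r,r')=0$. We say that *$T$ periods identify the rewards* if $T$-equivalent rewards are always equal.

**Definition 2.** The *norming constant* of $D$ is
$$\kappa(D)=\sup\{\|\varphi\|:\ \varphi\text{ linear},\ |\varphi|\le1\text{ on }D\}\in[1,\infty].$$
For a finite set of priors $X_0$ and $D=Z\times X_0$, it equals
$$\kappa(X_0)=\sup\{\|v\|:\ v\in\mathbb R^S,\ |x\cdot v|\le1\text{ for all }x\in X_0\}.$$

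The constant $\kappa(X_0)$ is finite exactly when $X_0$ spans $\mathbb R^S$. It equals 1 when $X_0$ contains the vertices of $X$.

## IV. Model Identification

We first record the two-period result of [1, Theorem 5] with explicit rank conditions. Call $P$ *observable* if, for every $z$, the matrix $O_z$ with columns $P(z',z,a)\mathbf 1$, indexed by $(z',a)$, has rank $|S|$.

**Proposition 1.** *If $\kappa(D)<\infty$ and $P$ is observable, then the law of a panel of length 2 determines $P$.*

### A. The Exact Panel Length

**Theorem 1.** *Fix any dynamics and any design with $\kappa=\kappa(D)<\infty$.*

*(i) If $(1+\kappa)\beta^T\le1$, then $T$ periods identify the rewards.*

*(ii) If $(1+\kappa)\beta^T<1$, then all rewards $r,r'$ satisfy*
$$\|r-r'\|\le\frac{6\kappa^2}{(1-\beta)^2\,\bigl(1-(1+\kappa)\beta^T\bigr)}\;e_T(r,r').$$

The proof tracks the distance from $V'-V$ to the linear functions. The panel forces this distance to be at most $(1+\kappa)\beta^T$ times itself.

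Our main result is that Theorem 1(i) cannot be improved by a single period, whichever priors are chosen. For a positive matrix $M$ with row-normalization $\bar M$, the contraction coefficient of [1, Section V-A] is $1-\min_{i,j,s}\bar M(i,s)/\bar M(j,s)$. When it is small, one update nearly erases the prior.

**Theorem 2.** *Let $|S|\ge2$, let $X_0\subset X$ be finite and nonempty, and suppose $(1+\kappa(X_0))\beta^T>1$. For every $C>0$ there are an observable POMDP on $S$ and rewards $r,r'$ such that:*

*(i) $r$ and $r'$ are $T$-equivalent on $Z\times X_0$, and $\|r-r'\|\ge C$;*

*(ii) $|Z|=2T+|S|$ and $|A|\le T|X_0|+2$;*

*(iii) every nonzero matrix $P(z',z,a)$ is positive and invertible.*

*If $\beta^T>1/2$, the contraction coefficients of all these matrices can in addition be made arbitrarily small.*

Theorems 1 and 2, together with Proposition 1, give the characterization.

**Corollary 1.** *Fix $\beta$, $\mu$, a set $S$ with $|S|\ge2$, and a finite set of priors $X_0$ that spans $\mathbb R^S$. Then $T$ periods from $Z\times X_0$ identify the rewards of every POMDP on $S$ if and only if*
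$$T\ \ge\ T^*(\kappa):=\left\lceil\frac{\log(1+\kappa)}{\log(1/\beta)}\right\rceil,\qquad\kappa=\kappa(X_0).$$
*For $T\ge2$, the same condition characterizes joint identification of dynamics and rewards among observable POMDPs.*

*Remark 1.* When $X_0$ spans, the dynamics in Theorem 2 are identified from two periods, and a longer panel separates the two rewards by Theorem 1. The failure is therefore caused by the panel length alone.

### B. Instability in Models of Fixed Size

The models in Theorem 2 grow with $T$. The half-life remains the threshold for the stability bound of Theorem 1(ii) when the size of the model is fixed.

**Theorem 3.** *Suppose $\beta^T>1/2$. For every $\delta>0$ there are a POMDP with $|S|=8$, $|A|=16$, $|Z|=1$, a partition $A=A_+\cup A_-$ with $a^0\in A_-$, and rewards $r$ and $r'=r+2\cdot\mathbf 1_{A_+}$ such that*
$$e_T(r,r')\le\delta$$
*for the design consisting of all vertices of $X$. Moreover, at every point of $D_{T-1}$ and under both rewards, each of $A_+$ and $A_-$ contains an action with $\Lambda_a\ge-2B$, where $B=4+\Gamma(0)/(1-\beta)$.*

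*Remark 2.* With Gumbel shocks, the likelihood ratio of $N$ independent panels lies in $[e^{-NT\delta},e^{NT\delta}]$. Hence no sample size recovers the bonus on $A_+$ uniformly over these models, even when it is the only unknown. This happens although each of the two classes is chosen with probability at least $e^{-2B}$ in every observed period, however small $\delta$ is.

### C. Arbitrary Initial Conditions

Theorem 1 also gives a finite-panel form of [1, Theorem 6] for any design, including a single known prior.

**Corollary 2.** *Fix the dynamics and a design $D$, and let $m=|Z||S|-1$. If $\kappa(D_m)<\infty$, then $m+T^*(\kappa(D_m))$ periods identify the rewards. Otherwise no number of periods does.*

## V. Illustration: Two Hidden States

Suppose equipment is either good or bad. If the smallest and largest prior probabilities of the good state in the data are $\underline x<\bar x$, then
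$$1+\kappa=\frac{2\max\{\bar x,\,1-\underline x\}}{\bar x-\underline x}.$$
Adding finitely many priors between these extremes does not change $T^*$. The table gives its values.

| $(\underline x,\bar x)$ | $\beta=0.9$ | $\beta=0.95$ | $\beta=0.99$ | $\beta=0.9999$ |
|---|---|---|---|---|
| $(0,1)$ | 7 | 14 | 69 | 6932 |
| $(0.4,0.6)$ | 18 | 35 | 179 | 17917 |

To see where the half-life comes from, suppose a consequential decision occurs once every $T$ periods, and let $\gamma=\beta^T$. Give an action a bonus of 1. The data cannot detect the bonus if taking the action also changes the present value of later bonuses by $-1$. Those later bonuses are collected at beliefs outside the panel. They can be worth as much as $\gamma/(1-\gamma)$ in absolute value, which exceeds 1 exactly when $\gamma>1/2$. Poorly spread priors allow them to be $\kappa$ times larger, and the condition becomes $\kappa\gamma/(1-\gamma)>1$.

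Additional structure can shorten the panel. In the application of [1], replacement resets the system, a case of the finite dependence used in [8]. If $a^0$ is such an action and $\kappa(D)<\infty$, two periods suffice (Remark 3 in the Appendix).

## VI. Conclusions

Two-period identification of the hidden dynamics does not extend to the rewards. Their worst-case panel length is exactly $\lceil\log(1+\kappa)/\log(1/\beta)\rceil$. Neither additional priors, finite in number, nor fast forgetting can bring it below the half-life of the discount factor.

These are worst-case results, and we make no claim about generic models. We leave open whether the exact equivalence of Theorem 2 can occur for arbitrarily large $T$ with spanning priors and with $|S|$, $|Z|$, $|A|$ all bounded. Theorem 3 gives arbitrarily accurate approximate equivalence in that setting.

## VII. Appendix

### A. Identification Results

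**Proof of Proposition 1.** All actions have positive probability. The data therefore determine
$$xP(z_1,z,a_0)\mathbf 1\quad\text{and}\quad xP(z_1,z,a_0)P(z_2,z_1,a_1)\mathbf 1$$
for $(z,x)\in D$. These functions are linear and $\kappa(D)<\infty$, so they are determined on all of $Z\times X$. The first gives every $O_z$. The second gives $P(z_1,z,a_0)O_{z_1}$, and $O_{z_1}$ has a right inverse. ∎

**Proof of Theorem 1.** Write $\gamma=\beta^T$, $e=e_T(r,r')$, $\Delta_a=r'_a-r_a$, $\Phi=V'-V$ and $H_a=\Lambda'_a-\Lambda_a$. Subtracting the two Bellman equations gives
$$\Delta_a+\beta\mathcal P_a\Phi-\Phi=H_a. \tag{1}$$
The vector $\bar\pi=\int_0^1\nabla\Gamma(Q+t(Q'-Q))\,dt$ is a strictly positive probability vector at each $(z,x)$. Since $\Phi=\sum_a\bar\pi_a(Q'_a-Q_a)$,
$$\sum_a\bar\pi_aH_a=0\quad\text{on all of }Z\times X. \tag{2}$$

Let $\varphi$ be a linear function nearest to $\Phi$ in the supremum norm. Put $\Psi=\Phi-\varphi$ and $d=\|\Psi\|$. The functions $\tilde\Delta_a=\Delta_a+\beta\mathcal P_a\varphi-\varphi$ are linear, and
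$$\tilde\Delta_a+\beta\mathcal P_a\Psi-\Psi=H_a. \tag{3}$$

*Step 1: all plans have nearly the same value.* A *plan* $\rho$ assigns an action to each string $(z_0,\dots,z_t)$ with $t<T$. There are finitely many plans. A plan makes no use of the prior, so
$$\ell_\rho(z,x)=E^\rho_{z,x}\sum_{t<T}\beta^t\tilde\Delta(z_t,s_t,a_t)$$
is a linear function. Telescoping (3) gives
$$\ell_\rho(z,x)+\gamma E^\rho_{z,x}\Psi(z_T,x_T)-\Psi(z,x)=E^\rho_{z,x}\sum_{t<T}\beta^tH_{a_t}(z_t,x_t). \tag{4}$$

Let $w=\gamma d+e/(1-\beta)$. By (4), $|\ell_\rho-\Psi|\le w$ on $D$ for every plan. Hence $\|\ell_\rho-\ell_{\rho'}\|\le2\kappa w$ for any two plans. For each $(z,s)$, let $\psi(z,s)$ be the midpoint of the range of $\ell_\rho(z,s)$ over all plans, and extend $\psi$ linearly. Then $\|\ell_\rho-\psi\|\le\kappa w$ for all $\rho$.

If $\bar\ell$ is an average of the $\ell_\rho$ that gives positive weight to every plan, then
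$$\|\bar\ell-\psi\|\le\kappa w,\quad\text{with strict inequality if }w>0. \tag{5}$$
Indeed, at each $(z,s)$ the range is either a single point or contains $\bar\ell(z,s)$ strictly between its endpoints.

*Step 2: beliefs outside the panel.* Fix any $(z,x)\in Z\times X$. Draw a random plan by working down the tree of observation strings. At each string, compute the belief from $x$, the observations and the actions drawn at its prefixes, and draw the action from $\bar\pi$. At strings that cannot occur, draw it uniformly.

Every plan has positive probability, and executing the random plan amounts to following $\bar\pi$. By (2), the right side of (4) averages to zero. So (5) yields
$$|\Psi(z,x)-\psi(z,x)|\le\gamma d+\kappa w,$$
strictly if $w>0$. The left side is continuous and attains its maximum. That maximum is at least $d$, because $\varphi+\psi$ is linear. Therefore
$$d\le(1+\kappa)\gamma d+\frac{\kappa e}{1-\beta},\quad\text{with strict inequality if }w>0. \tag{6}$$

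*Step 3: the rewards.* By (3), $|\tilde\Delta_a|\le2d+e$ on $D$, so $\|\tilde\Delta_a\|\le\kappa(2d+e)$. Since $\Delta_{a^0}=0$, we have $\tilde\Delta_{a^0}=\beta\mathcal P_{a^0}\varphi-\varphi$, and so $\|\varphi\|\le\|\tilde\Delta_{a^0}\|/(1-\beta)$. It follows that
$$\|\Delta_a\|\le\|\tilde\Delta_a\|+(1+\beta)\|\varphi\|\le\frac{2\kappa(2d+e)}{1-\beta}. \tag{7}$$

For (i), let $e=0$. If $d>0$, then $w>0$ and (6) gives $d<d$. Thus $d=0$, and (7) gives $r=r'$.

For (ii), (6) gives $d\le\kappa e/[(1-\beta)(1-(1+\kappa)\gamma)]$. This bound is at least $e$, and substituting it in (7) proves the claim. ∎

*Remark 3.* Suppose $a^0$ resets $(z,s)$ to a fixed distribution and $e_2(r,r')=0$. Then $\mathcal P_{a^0}\Phi$ is a constant $c$, and (1) gives $\Phi=\beta c$ on $D_1$. Since $c$ is an average of $\Phi$ over $D_1$, we get $c=0$. Now (1) gives $\Delta_a=0$ on $D$, so $r=r'$ if $\kappa(D)<\infty$.

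**Proof of Corollary 2.** Regard $(z,x)$ as the vector in $\mathbb R^{Z\times S}$ that equals $x$ in block $z$ and vanishes elsewhere. Let $L_t$ be the span of $D_t$. Unnormalized belief updates are linear maps, and $L_{t+1}$ is the sum of $L_t$ and its images under these maps. So the sequence is constant as soon as it fails to grow, and hence from $t=m$ on.

If $\kappa(D_m)<\infty$, apply Theorem 1 to the design $D_m$, noting that $(m+T)$-equivalence on $D$ is $T$-equivalence on $D_m$. Otherwise $L_m$ is a proper subspace, and some nonzero linear function vanishes on every reachable pair. Adding it to $r_a$ for some $a\ne a^0$ leaves the Bellman equation on the reachable set unchanged. ∎

### B. Exact Equivalence Below the Threshold

We use the Poincaré–Miranda theorem [16]: a continuous map $F:[-1,1]^n\to\mathbb R^n$ has a zero if, for each $i$, $F_i(u)\le0$ whenever $u_i=-1$ and $F_i(u)\ge0$ whenever $u_i=1$.

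**Proof of Theorem 2.**

*Step 1: parameters.* Choose $\xi\in(0,1)$ so small that $\gamma=(\beta(1-\xi))^T$ satisfies $\gamma\,\kappa(X_0)>1-\gamma$. By Definition 2 there is $v\in\mathbb R^S$ with $|x\cdot v|\le1$ on $X_0$ and $\gamma\max_sv(s)>1-\gamma$. Choose a strictly positive belief $p\notin X_0$, near the maximizing vertex, with $\gamma\,p\cdot v>1-\gamma$.

For $c\in(0,1)$ let $M_c=cI+(1-c)\mathbf 1p$. This stochastic matrix is positive and invertible, and $xM_c=p+c(x-p)$. Define
$$Y=\{p+c^j(x-p):\ x\in X_0,\ 0\le j<T\}.$$
Then $p\notin Y$. For $c$ close to 1,
$$\frac{\gamma}{1-\gamma}\,p\cdot v>\max_{x\in Y}|x\cdot v|. \tag{8}$$
If $\beta^T>1/2$, we instead take $\gamma>1/2$ and $v=\mathbf 1$. Then (8) holds for every $c$, however small. In either case (8) is homogeneous in $v$, so we may rescale $v$ to make $2\|v\|\ge C$.

For $\tau\in(0,c^T]$ write $x^{(n)}=p+\tau^n(x-p)$. By (8), we can fix $\tau$ so small that
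$$\sum_{n\ge1}\gamma^n\,x^{(n)}\cdot v>|x\cdot v|\quad\text{for all }x\in Y \tag{9}$$
and, with $|\cdot|_2$ the Euclidean norm,
$$3\tau\max_{x\in Y}|x-p|_2\le\min_{x\in Y}|x-p|_2. \tag{10}$$

The actions are $a^0$, $a^*$ and one action $a_x$ for each $x\in Y$. Attach the point $q_a=p$ to $a=a^*$ and the point $q_a=x^{(1)}$ to $a=a_x$. For these actions set $b_a(s)=2q_a(s)-|q_a|_2^2$, and set $b_{a^0}\equiv-2$. For any belief $x'$ and $a\ne a^0$,
$$x'\cdot b_a=|x'|_2^2-|x'-q_a|_2^2\ge-1.$$
Thus the highest score belongs to the nearest $q_a$. The points $q_a$ are distinct. Together with (10), this gives a margin $m_0>0$ such that, for every $x\in Y$:

- at $x^{(1)}$, the score of $a_x$ exceeds all others by at least $m_0$;
- at $x^{(n)}$ with $n\ge2$, the score of $a^*$ exceeds all others by at least $m_0$.

Finally, let $u(a^0)=0$ and $u(a^*)=1$. The numbers $u(a_x)\in[-1,1]$ and a scale $R>0$ are chosen in Step 4.

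*Step 2: the model.* An observation is either a pair $(y,k)\in\{\pm1\}\times\{0,\dots,T-1\}$, consisting of a *sign* and a *clock*, or a *reading* $o\in S$. Fix a positive invertible stochastic matrix $O$ on $S$. Given $(z,s,a)$, the next observation and the next hidden state are independent, and are drawn as follows.

- From a reading, the next observation is a reading drawn from $O(s,\cdot)$.
- From $(y,k)$, the next observation is such a reading with probability $\xi$. Otherwise the clock advances by one modulo $T$. If $k\ne0$ the sign is unchanged, and if $k=0$ the new sign has mean $y\,u(a)$.
- The hidden state moves by $M_{\tau/c^{T-1}}$ at clock 0 and by $M_c$ at all other observations.

Each $O_z$ contains $O$ or $\xi O$ as a submatrix, so the model is observable. Each nonzero $P(z',z,a)$ is a positive diagonal matrix times $M_{c'}$ for some $0<c'\le c$. This proves (ii) and (iii). It also shows that the contraction coefficients tend to 0 with $c$.

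For $\theta=\pm1$, define
$$r^\theta\bigl((y,0),s,a\bigr)=R\,b_a(s)+\theta\,y\,u(a)\,v(s),$$
and let $r^\theta=0$ at all other observations. The two rewards agree at $a^0$, and their distance is $2\|v\|\ge C$.

*Step 3: the Bellman equation.* Away from clock 0, the action affects neither reward nor transition, so $\Lambda_a=-\Gamma(0)$ under both rewards. At a reading the value is the constant $\Gamma(0)/(1-\beta)$. The absence of a reading carries no information about the hidden state, so a full turn of the clock takes $x$ to $x^{(1)}$. At clock 0 we therefore have
$$Q^\theta_a(y,x)=R\,x\cdot b_a+\theta yu(a)\,x\cdot v+c_0+\gamma\sum_{y'=\pm1}\frac{1+yy'u(a)}2\,V^\theta(y',x^{(1)}),$$
where $c_0=(\beta-\gamma)\Gamma(0)/(1-\beta)$.

This equation is unchanged when $\theta$ and all signs are reversed. By uniqueness of its solution, $V^\theta(y,x)=U(x)+\theta yW(x)$ for bounded functions $U,W$. Put $G(x)=x\cdot v+\gamma W(x^{(1)})$. Then
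$$Q^\theta_a(y,x)=R\,x\cdot b_a+\theta y\,u(a)\,G(x)+c_0+\gamma U(x^{(1)}). \tag{11}$$
So the two rewards give the same choice probabilities wherever $G(x)=0$.

The clock shows 0 in at most one of the periods $0,\dots,T-1$. If this is period $j$, the belief is then $x_0M_c^j\in Y$. It remains to make $G$ vanish on $Y$.

*Step 4: exact cancellation.* Let $b(x)=(x\cdot b_a)_{a\in A}$. By (11),
$$W(x)=\tfrac12\bigl[\Gamma(Rb(x)+G(x)u)-\Gamma(Rb(x)-G(x)u)\bigr]=\bar u(x)\,G(x),$$
where
$$\bar u(x)=\tfrac12\int_{-1}^1u\cdot\nabla\Gamma\bigl(Rb(x)+tG(x)u\bigr)\,dt\in[-1,1].$$
Hence $G(x)=x\cdot v+\gamma\bar u(x^{(1)})G(x^{(1)})$. Iterating gives
$$G(x)=x\cdot v+\sum_{n\ge1}\gamma^n\,\bar u(x^{(1)})\cdots\bar u(x^{(n)})\;x^{(n)}\cdot v. \tag{12}$$
In particular, $\|G\|\le\|v\|/(1-\gamma)$ for all $R$ and $u$.

Suppose an action leads in score by $m_0$ at some belief. In the integral defining $\bar u$ there, the other actions have total probability at most
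$$\Pr\Bigl\{\max_a\epsilon(a)-\min_a\epsilon(a)\ge Rm_0-\tfrac{2\|v\|}{1-\gamma}\Bigr\},$$
which tends to 0 as $R\to\infty$. Thus, for $x\in Y$, we have $\bar u(x^{(1)})\to u(a_x)$ and $\bar u(x^{(n)})\to1$ for $n\ge2$, uniformly in $n$ and $u$. By (12),
$$G(x)\longrightarrow x\cdot v+u(a_x)\sum_{n\ge1}\gamma^n\,x^{(n)}\cdot v\qquad(x\in Y),$$
uniformly in $u$.

By (9), we can fix a finite $R$ such that, for each $x\in Y$, $G(x)>0$ whenever $u(a_x)=1$ and $G(x)<0$ whenever $u(a_x)=-1$. The Bellman operator is a $\beta$-contraction that depends continuously on $u$. So its fixed point, and hence $G$, is continuous in $u$. The Poincaré–Miranda theorem now gives $(u(a_x))_{x\in Y}$ with $G=0$ on $Y$. This proves (i). ∎

### C. Instability at Fixed Size

**Proof of Theorem 3.** The controller will choose signs $\omega_t$ and be penalized for the square of their discounted sum. Before the half-life, any sequence of signs can still be offset later, so a bonus on the sign has almost no effect.

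*Step 1: dynamics.* Let $L=\max\{1,4B/\delta\}$. Choose $\eta\in(0,1)$ so small that $\nu=1-\eta$ and $\alpha=\beta\nu$ satisfy
$$\alpha^T\ge\tfrac12,\qquad \eta+\eta/\nu<1-\beta,\qquad L\sum_{t\ge0}(\beta^t-\alpha^t)\le1. \tag{13}$$

States are triples $s=(f,g,h)\in\{\pm1\}^3$. An action consists of a sign $\omega\in\{\pm1\}$ and a *report* $\hat s=(\hat f,\hat g,\hat h)\in\{\pm1\}^3$. Let $A_\pm=\{\omega=\pm1\}$. Given the state and action, the coordinates of the next state are independent, with mean vector
$$m(s,\omega)=(\alpha\nu f,\ \nu g+\eta\omega f,\ \nu h).$$
Reports do not affect the dynamics.

Start from a known state $s_0=(f_0,g_0,h_0)$, and let $J_t=\sum_{k<t}\alpha^k\omega_k$. By induction, the mean state under the belief $x_t$ is
$$\bar s_t=\Bigl((\alpha\nu)^tf_0,\ \ \nu^t\bigl(g_0+\tfrac\eta\nu f_0J_t\bigr),\ \ \nu^th_0\Bigr). \tag{14}$$

*Step 2: rewards.* For $\theta\in\mathbb R$ define
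$$r^\theta(s,\omega,\hat s)=K\,\hat s\cdot\bigl(s-\beta m(s,\omega)\bigr)-\frac{2L^2\nu}{\eta}\,\omega\hat f\,(g-\hat g\hat h\,h)+\theta\omega,$$
with $K>0$ chosen below. Call an action *truthful* if $\hat s=s_0$.

The first term has expectation $K\hat s\cdot(\bar s_t-\beta\bar s_{t+1})$. Multiply each coordinate of $\bar s_t-\beta\bar s_{t+1}$ by the corresponding coordinate of $s_0$. By (14) and $|J_t|\le1/(1-\alpha)$, the three products are at least
$$(1-\alpha^2)(\alpha\nu)^t,\qquad(1-\alpha-\eta/\nu-\eta)\,\nu^t,\qquad(1-\alpha)\nu^t.$$
These bounds are positive by (13) and do not depend on the history. So the truthful report uniquely maximizes the expected first term.

The second term is bounded by $4L^2/\eta$, so a false report gains at most $8L^2/\eta$ in any period. Choose $t_1$ with $8L^2\beta^{t_1}/(\eta(1-\beta))\le1$. Then choose $K$ so large that a false report gains nothing before period $t_1$. The total gain from false reports, discounted to period 0, is now at most 1.

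For a history $\zeta$ of length $t$ from $s_0$, put
$$C_\zeta=K\beta^t\,s_0\cdot\bar s_t+L^2\Bigl(J_t^2+\sum_{k\ge t}\alpha^{2k}\Bigr).$$
Let $\zeta a$ denote $\zeta$ followed by $a$. For a truthful action, (14) shows that the discounted second term has expectation $-2L^2\alpha^t\omega_tJ_t=L^2(J_t^2-J_{t+1}^2+\alpha^{2t})$. Hence
$$\beta^tr^0_a(x_t)=C_\zeta-C_{\zeta a}\qquad\text{for truthful }a. \tag{15}$$

*Step 3: a bounded convex function.* Define
$$F_\zeta(\theta)=\beta^tV^\theta(x_t)+\theta\sum_{k<t}\beta^k\omega_k-C_\zeta.$$
This is convex in $\theta$, as value iteration shows, because $r^\theta$ is affine in $\theta$ and $\Gamma$ is convex and monotone. We claim that
$$-1\le F_\zeta(\theta)\le B-1\qquad\text{for }t\le T,\ |\theta|\le L. \tag{16}$$

Without shocks, the value is a supremum over action sequences, since $|Z|=1$. Shocks raise it by between 0 and $\Gamma(0)/(1-\beta)$. Along a truthful continuation, (15) telescopes and $C_\zeta$ tends to $L^2J_\infty^2$. So $F_\zeta(\theta)$ exceeds
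$$\sup_{\omega_t,\omega_{t+1},\dots}\Bigl\{-L^2J_\infty^2+\theta\sum_{k\ge0}\beta^k\omega_k\Bigr\} \tag{17}$$
by an amount between 0 and $1+\Gamma(0)/(1-\beta)$. By (13), the expression in braces is within 1 of $-L^2J_\infty^2+\theta J_\infty$, which is at most $1/4$. This gives the upper bound in (16).

For the lower bound, it suffices to reach $J_\infty=0$. Since $\alpha^t\ge1/2$,
$$|J_t|\le\frac{1-\alpha^t}{1-\alpha}\le\frac{\alpha^t}{1-\alpha}.$$
For $k\ge t$, choose $\omega_k$ with $\omega_kJ_k\le0$. If $|J_k|\le\alpha^k/(1-\alpha)$, then, as $\alpha\ge1/2$,
$$|J_{k+1}|=\bigl||J_k|-\alpha^k\bigr|\le\max\Bigl\{\alpha^k,\frac{\alpha^{k+1}}{1-\alpha}\Bigr\}=\frac{\alpha^{k+1}}{1-\alpha}.$$
Thus $J_\infty=0$, so (17) is at least $-1$. This proves (16).

*Step 4: conclusion.* By convexity and (16),
$$-\frac BL\le\frac{F_\zeta(0)-F_\zeta(-L)}L\le F_\zeta(1)-F_\zeta(0)\le\frac{F_\zeta(L)-F_\zeta(0)}L\le\frac BL .$$
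For $t<T$ and any action $a$,
$$\beta^t\Lambda_a^\theta(x_t)=\bigl[\beta^tr^0_a(x_t)-C_\zeta+C_{\zeta a}\bigr]+F_{\zeta a}(\theta)-F_\zeta(\theta).$$
The bracket does not depend on $\theta$, and $\beta^t>1/2$. Hence $|\Lambda^1_a(x_t)-\Lambda^0_a(x_t)|\le4B/L\le\delta$.

For the two truthful actions, one in each class, the bracket vanishes by (15). Then (16) gives $\Lambda^\theta_a(x_t)\ge-2B$ for $\theta\in\{0,1\}$.

Finally, take $r=r^0$ and $r'=r^1+1$. Adding a constant does not change $\Lambda$, and $r'-r=1+\omega=2\cdot\mathbf 1_{A_+}$. ∎

## References

[1] Y. Chang, A. Garcia, Z. Wang and L. Sun, "Structural estimation of partially observable Markov decision processes," arXiv:2008.00500.

[2] J. Rust, "Optimal replacement of GMC bus engines: An empirical model of Harold Zurcher," *Econometrica*, vol. 55, 1987.

[3] V. J. Hotz and R. A. Miller, "Conditional choice probabilities and the estimation of dynamic models," *Review of Economic Studies*, vol. 60, 1993.

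[4] T. Magnac and D. Thesmar, "Identifying dynamic discrete decision processes," *Econometrica*, vol. 70, 2002.

[5] A. Y. Ng, D. Harada and S. Russell, "Policy invariance under reward transformations: Theory and application to reward shaping," *ICML*, 1999.

[6] H. Cao, S. N. Cohen and L. Szpruch, "Identifiability in inverse reinforcement learning," *NeurIPS*, 2021.

[7] P. Rawat and J. Rust, "Dynamic discrete choice and inverse reinforcement learning: Inferring preferences and beliefs from human behavior," arXiv:2608.24362, 2026.

[8] P. Arcidiacono and R. A. Miller, "Identifying dynamic discrete choice models off short panels," *Journal of Econometrics*, vol. 215, 2020.

[9] Y. Hu and M. Shum, "Nonparametric identification of dynamic models with unobserved state variables," *Journal of Econometrics*, vol. 171, 2012.

[10] B. Connault, "Hidden Rust models," working paper, Princeton University, 2014.

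[11] J. Choi and K.-E. Kim, "Inverse reinforcement learning in partially observable environments," *Journal of Machine Learning Research*, vol. 12, 2011.

[12] S. Shaw, T. Manderson, C. Kessens and N. Roy, "Toward learning POMDPs beyond full-rank actions and state observability," arXiv:2601.18930, 2026.

[13] J. Zhang, S. Amin, J. Zhang and P. Jaillet, "From likelihood convergence to parameter convergence in POMDPs," arXiv:2611.12575, 2026.

[14] J. N. Tsitsiklis and B. Van Roy, "Feature-based methods for large scale dynamic programming," *Machine Learning*, vol. 22, 1996.

[15] G. W. Brier, "Verification of forecasts expressed in terms of probability," *Monthly Weather Review*, vol. 78, 1950.

[16] W. Kulpa, "The Poincaré–Miranda theorem," *American Mathematical Monthly*, vol. 104, 1997.
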